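# A Kalman theorem for underactuated parabolic-transport systems with analytic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems of coupled parabolic and hyperbolic equations on a compact connected real-analytic manifold without boundary, of any dimension. The coefficients are analytic in time and space. The diffusion need not be diagonalizable, and the hyperbolic part is diagonalizable with constant multiplicities. The control acts through an arbitrary matrix of analytic differential operators, so that the Kalman matrix is a differential operator $\mathcal K$. Up to a finite loss of derivatives, we prove that every state reachable from zero lies in the range of $\mathcal K$. Conversely, again up to such a loss, every initial condition in the range of $\mathcal K$ can be steered to zero, provided that the open control region meets every hyperbolic ray and is nonempty at every time. For time-independent systems, the minimal time for steering regular data to zero with regular controls is the maximum of the geometric control time and of a time that does not depend on the control region. For time-independent systems on the circle with nonvanishing speeds, beyond the geometric time, null-controllability of regular data is equivalent to the injectivity of $\mathcal K^*$. The main step is an Artin–Rees argument, which shows that finitely many derivatives of the observation solve a closed parabolic-hyperbolic system.

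## 1. Introduction

### 1.1. Context and state of the art

Kalman's theorem states that the reachable states of a finite-dimensional system $f'+Lf=Mu$ form the range of the matrix $(M,\,LM,\,L^2M,\dots)$. Silverman and Meadows [SM67] gave the corresponding criterion for analytic time-dependent coefficients. A basic question on systems of PDEs with fewer controls than equations is what remains of these theorems when the control is also localized in space.

There are good answers when the system splits into finite-dimensional systems along eigenfunctions, as for coupled heat equations whose coefficients are constant [ABDG09, LZ19] or depend only on time [ALL26]. Our starting point is the work of Koenig and Lissy [KL23], which builds on [BKL20]. They consider parabolic-transport systems with constant coefficients on the circle. They prove that, beyond the transport time, all sufficiently regular data are null-controllable if and only if the Kalman condition holds at each integer frequency. They also show that a loss of derivatives is unavoidable in general.

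When the coefficients depend on the space variable, this splitting is lost. Local algebraic solvability gives sufficient conditions [CL14, ACO17, DL18]. For systems of wave equations there are microlocal criteria in prescribed Sobolev spaces [DLL14, CLW20], and some mixed models have been treated individually [LZ98, CRZ14]. With non-analytic couplings, the controllability of two heat equations may depend on the position of the control region [BO14, ABGT16], which rules out a general theorem of Kalman type. Analyticity has been used for the approximate controllability of a $2\times2$ cascade [Oli14] and for the observability of parabolic systems [EMZ15].

The proof in [KL23] treats the Kalman matrix as a differential operator, which is inverted globally on the circle at the price of some derivatives. We show that this point of view leads to a general theorem for analytic coefficients, in every dimension, with no structural or rank assumption on the couplings.

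### 1.2. Presentation of the systems under study

Let $X$ be a compact connected real-analytic Riemannian manifold without boundary, and let $T>0$. We denote by $\mathcal D_b$ the set of scalar differential operators in $x$ of order at most $b$ whose complex coefficients are real-analytic in $(t,x)$ near $[0,T]\times X$. We set $\mathcal D_b=0$ for $b<0$, and $\mathcal D=\bigcup_b\mathcal D_b$. We consider
$$
\partial_tf+\mathcal L(t)f=M(t)u\quad\text{in }(0,T)\times X,\qquad f(0)=f_0. \tag{Sys}
$$
Here $\mathcal L$ is a $d\times d$ matrix over $\mathcal D$, and $M$ is an arbitrary $d\times m$ matrix over $\mathcal D$. The control $u$ is supported in an open set $\Omega\subset(0,T)\times X$.

Fix integers $s_1,\dots,s_d$. A matrix has *weighted order* $b$ if its entry $(i,j)$ belongs to $\mathcal D_{b+s_j-s_i}$, and its principal symbol is taken in this sense. The reader may think of $s_i=0$. The weights serve to include second-order wave equations, as in thermoelasticity.

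We write $d=d_{\rm h}+d_{\rm p}$, where either term may vanish, and we assume the following for $t$ near $[0,T]$.

- **(H.1)** In the corresponding block decomposition of $\mathcal L$, the blocks $\mathcal L_{11},\mathcal L_{12},\mathcal L_{21}$ have weighted order $1$, and $\mathcal L_{22}$ has weighted order $2$. We denote by $iA'(t,x,\xi)$ and $D(t,x,\xi)$ the principal symbols of $\mathcal L_{11}$ and $\mathcal L_{22}$.
- **(H.2)** For $\xi\ne0$, the eigenvalues of $D$ have positive real part.
- **(H.3)** For $\xi\neq0$, $A'$ is diagonalizable, with real distinct eigenvalues $\mu_1<\dots<\mu_r$ whose number $r$ does not depend on $(t,x,\xi)$.

For the systems of [KL23], these are the hypotheses made there.

A *ray* is a curve $(t,x(t))$, where $\dot x=\partial_\xi\mu_j$, $\dot\xi=-\partial_x\mu_j$ and $\xi\ne0$, for some $j$. Our geometric conditions are:

- **(G.1)** Every ray meets $\Omega$.
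- **(G.2)** For every $t\in(0,T)$, the slice $\{t\}\times X$ meets $\Omega$.

Condition (G.1) is the geometric control condition of [BLR92], and it is void if $d_{\rm h}=0$. Condition (G.2) is automatic if $\Omega=(0,T)\times\omega$ with $\omega\neq\emptyset$.

### 1.3. Main results

Set $M_0=M$ and $M_{j+1}=(\partial_tM_j)+\mathcal LM_j$. The ring $\mathcal D$ is Noetherian (Section 2.1). Hence there is $k_0$ such that every $M_j$ equals $\mathcal KB_j$ for some matrix $B_j$ over $\mathcal D$, where
$$
\mathcal K(t):=\begin{pmatrix}M_0(t)&M_1(t)&\cdots&M_{k_0-1}(t)\end{pmatrix}.
$$
We call $\mathcal K$ the *Kalman operator*. The choice of $k_0$ only affects the Sobolev exponents below.

We denote by $S(t,t')$ the free evolution from time $t'$ to time $t$. We write $H^s$ for the Sobolev spaces on $X$, with any number of components, and $H^k_c(\Omega)$ for the space-time $H^k$ functions with compact support in $\Omega$.

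**Theorem 1.** *Assume that $\mathcal L$ and $M$ are analytic and that (H.1)–(H.3) hold.*

1. *There is $p_0$ such that, for all $s\in\mathbb R$ and $u\in L^2(0,T;H^s)$, the solution of (Sys) with $f_0=0$ satisfies $f(T)\in\mathcal K(T)H^{s-p_0}$.*
2. *Assume (G.1)–(G.2). For every $k\in\mathbb N$ there is $p$ such that, for every $t_0\in[0,T)$, every state in $S(T,t_0)\mathcal K(t_0)H^p$ is reached from $0$ at time $T$ with a control in $H^k_c(\Omega)$. In particular, every $f_0\in\mathcal K(0)H^p$ can be steered to $0$ with such a control.*
3. *Assume (G.1)–(G.2). A distribution $g_T$ is orthogonal to all the states reached from $0$ with controls in $C_c^\infty(\Omega)$ if and only if $\mathcal K(T)^*g_T=0$.*

We say that (Sys) is *null-controllable for regular data* in time $T$ if, for every $k$, there is $p$ such that every $f_0\in H^p$ can be steered to $0$ with a control in $H^k_c(\Omega)$.

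For time-independent coefficients and $\Omega=(0,T)\times\omega$, we define two times in $[0,+\infty]$:
$$
T^*(\omega):=\inf\{T>0:\ \text{(G.1) holds}\},\qquad
T_{\mathcal K}:=\inf\{t\ge0:\ \forall k\ \exists p,\ e^{-t\mathcal L}H^p\subset\mathcal KH^k\}.
$$

**Theorem 2.** *Assume that $\mathcal L$ and $M$ are analytic and time-independent, that (H.1)–(H.3) hold, and that $\omega\subset X$ is open and nonempty. Then (Sys) is null-controllable for regular data if $T>\max(T^*(\omega),T_{\mathcal K})$, and it is not if $T<\max(T^*(\omega),T_{\mathcal K})$.*

The first time does not depend on $M$, and the second does not depend on $\omega$. For purely parabolic systems, the minimal time is thus the same for all control regions. On the circle $\mathbb T$, the answer is simpler.

**Theorem 3.** *Under the assumptions of Theorem 2, let $X=\mathbb T$ and assume that $A'$ is invertible for $\xi\ne0$, so that $T^*(\omega)<\infty$. For $T>T^*(\omega)$, the following are equivalent.*

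- *(a) The only $g\in C^\infty(\mathbb T)^d$ such that $M^*(\mathcal L^*)^jg=0$ for all $j\ge0$ is $g=0$.*
- *(b) The system is null-controllable for regular data in time $T$.*
- *(c) Every smooth $f_0$ can be steered to $0$ with a control in $L^2((0,T)\times\omega)$.*
- *(d) The states reached from $0$ with controls in $C^\infty_c((0,T)\times\omega)$ are dense in $L^2$.*

**Remark 4.**

- For constant coefficients, (a) is the spectral Kalman rank condition of [KL23].
- Theorem 3 fails in dimension two, where an approximately controllable system may have $T_{\mathcal K}=+\infty$ (Section 6.2).
- For time-dependent systems, under (G.1)–(G.2), null-controllability for regular data holds as soon as $\mathcal K(t_0)$ maps $C^\infty$ onto $C^\infty$ at one time $t_0\in[0,T)$; see (2) below. On the circle, by Lemma 17, it suffices that $\mathcal K(t_0)^*$ be injective on distributions.
- Analyticity cannot be replaced by smoothness, as one sees by taking for $M$ a nonzero function that vanishes on $\omega$.

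### 1.4. Scope and organization of the article

The exponents $p$ come from a Noetherian argument and are not explicit. In particular, we do not recover the exponent $4d(d-1)$ of [KL23]. We do not treat manifolds with boundary, crossing characteristics, or the equality case in Theorem 2.

Section 2 collects known facts. Section 3 contains the algebraic step: finitely many derivatives of the observation solve a closed system with scalar principal part. This system is observed on all its components, so underactuation disappears from the problem. The idea that characteristic varieties and Levi-type conditions pass to submodules comes from the theory of $\mathcal D$-modules (see [KO77]). We use a filtration that retains the hyperbolic and parabolic structures simultaneously.

Section 4 proves the observability of the closed system, and Theorem 1. We combine a weighted estimate with propagation of smallness, an iteration in the spirit of [Mil10, AEWZ14], and a compactness–uniqueness argument (see [BLR92, LZ98], and [Oli26] for an abstract account). Section 5 proves the necessity of the geometric condition and Theorem 2. Section 6 deals with the circle and gives two examples.

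## 2. Notation and preliminary results

### 2.1. Analytic differential operators

A product of sets of operators denotes the set of finite sums of products.

The ring $\mathcal O=\mathcal D_0$ of germs of analytic functions along the compact semianalytic set $[0,T]\times X$ is Noetherian, by Frisch's theorem [Fri67]. Embed $X$ analytically in a Euclidean space [Gra58], with coordinates $x_i$, and let $V_i$ be the tangential projections of the coordinate vector fields. Every covector satisfies $\xi=\sum_i\xi(V_i)\,dx_i$. Hence every analytic symbol that is polynomial in $\xi$ is a polynomial over $\mathcal O$ in the $\xi(V_i)$.

It follows that every such homogeneous symbol is the principal symbol of an element of $\mathcal D$, that $\mathcal D_b$ is a finitely generated $\mathcal O$-module, and that $\mathcal D_b\mathcal D_{b'}=\mathcal D_{b+b'}$ for $b,b'\ge0$. The graded ring of $\mathcal D$ is a finitely generated commutative $\mathcal O$-algebra. Thus $\mathcal D$ is left and right Noetherian.

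### 2.2. Spectral projections

For $j\geq1$, let $\Pi_j$ be the spectral projection of $\sqrt{-\Delta}$ on $[j-1,j)$. We set
$$
\Lambda=\sum_jj\,\Pi_j,\qquad \Pi_{>R}=\sum_{j>R}\Pi_j,\qquad\|v\|_s=\|\Lambda^sv\|_{L^2}.
$$

**Lemma 5.** *For $B\in\mathcal D_b$, there are $C,\rho_0>0$ such that, for $t\in[0,T]$,*
$$
\|\Pi_jB(t)\Pi_l\|_{L^2\to L^2}\le C\min(j,l)^be^{-\rho_0|j-l|}. \tag{1}
$$
*For $c>0$ and $\omega$ open and nonempty, there are $C,\theta>0$ such that $\|e^{c\Lambda}v\|_0\le1$ implies $\|v\|_{L^\infty(X)}\le C\|v\|_{L^\infty(\omega)}^\theta$.*

*Proof.* We use Boutet de Monvel's theorem [BdM78, Leb18]. For small $\rho_0>0$, the operator $e^{-\rho_0\sqrt{-\Delta}}$ is an isomorphism from $H^s(X)$ onto the space of holomorphic functions in the Grauert tube of radius $\rho_0$ with boundary values in $H^{s+(\dim X-1)/4}$.

For small $\rho_0$, the coefficients of $B$ and $B^*$ are holomorphic near the closed tube. Hence $e^{\rho_0\Lambda}Be^{-\rho_0\Lambda}$ is bounded from $H^b$ to $L^2$, uniformly in $t$. This gives (1) for $j\ge l$. The same bound for $B^*$ gives it for $j<l$.

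In the second assertion, $v$ has a bounded holomorphic extension to a fixed complex neighbourhood of $X$. The two-constants theorem, applied along a chain of balls, gives the estimate. ∎

We also record that, for a matrix $\mathcal K$ of differential operators,
$$
\mathcal KC^\infty=C^\infty\quad\Longrightarrow\quad\forall k\ \exists p,\ \ H^p\subset\mathcal KH^k. \tag{2}
$$
Indeed, by the open mapping theorem, there are $p$ and $C$ such that each smooth $f$ has a preimage $\phi$ with $\|\phi\|_k\le C\|f\|_p$. Density and weak compactness extend this to $f\in H^p$.

### 2.3. Well-posedness and the adjoint system

The system (Sys) is well posed in $\mathcal H^s=\prod_iH^{s+s_i}$ for every $s$, by the usual energy method [Tay81]. To see this, conjugate by $\operatorname{diag}((1-\Delta)^{s_i/2})$ to remove the weights. Then use a block-diagonal symmetrizer whose symbol on $|\xi|=1$ has the blocks $\sum_j\pi_j^*\pi_j$ and $\int_0^\infty e^{-\sigma D^*}e^{-\sigma D}d\sigma$, where the $\pi_j$ are the eigenprojections of $A'$. The coupling terms are bounded by $C\|f^{\rm h}\|_s\|f^{\rm p}\|_{s+1}$, and Young's inequality absorbs them in the dissipation.

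If $d_{\rm p}=0$, we append a heat equation that is neither coupled nor controlled. This adds a zero row to $\mathcal K$, and Theorem 1 for the larger system implies it for the original one. **In Sections 3 and 4 we therefore assume $d_{\rm p}\ge1$.**

Set $\mathcal A(t)=\mathcal L(T-t)^*$ and $N(t)=M(T-t)^*$. The function $g(t)=S(T,T-t)^*g_T$ solves
$$
\partial_tg+\mathcal Ag=0,\qquad g(0)=g_T. \tag{3}
$$
By induction on $j$,
$$
\partial_t^j(Ng)(t)=(-1)^jM_j(T-t)^*g(t). \tag{4}
$$
If $f$ solves (Sys) with $f_0=0$, then
$$
\langle f(T),g_T\rangle=\int_0^T\langle u(T-t),Ng(t)\rangle\,dt. \tag{5}
$$

The operator $\mathcal A$ satisfies (H.1)–(H.3) with the weights $-s_i$, and its rays are those of $\mathcal L$ run backwards. In Sections 3 and 4, the notation $A',D,\mu_j,s_i$ refers to $\mathcal A$, and $\Omega$ denotes the time-reversed control region. Adding a constant to the weights, we assume $s_i\ge0$.

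## 3. A closed system for the observation

### 3.1. A Cayley–Hamilton identity

The function $\prod_{j=1}^r(\lambda+i\mu_j)$ is a homogeneous polynomial in $(\lambda,\xi)$. Indeed, for fixed $(t,x)$, it coincides with the product of the distinct monic irreducible factors of $\det(\lambda+iA')$ for generic $\xi$, hence for all $\xi\ne0$. Its coefficients are analytic in $(t,x)$, because the $\mu_j$ are analytic by (H.3).

We may thus choose scalar operators
$$
q=\partial_t^r+\sum_{k<r}q_k\partial_t^k,\qquad\chi=\partial_t^{d_{\rm p}}+\sum_{k<d_{\rm p}}\chi_k\partial_t^k,\qquad q_k\in\mathcal D_{r-k},\quad\chi_k\in\mathcal D_{2d_{\rm p}-2k},
$$
where the principal symbols of $q_k$ and $\chi_k$ are the coefficients of $\lambda^k$ in $\prod_j(\lambda+i\mu_j)$ and in $\det(\lambda+D)$ respectively. The operator $q$ is strictly hyperbolic (or equal to $1$), and $\chi$ is parabolic in the sense of Petrovskii. Set
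$$
Q=q\chi,\qquad\nu=r+d_{\rm p},\qquad b(k)=\min(r+2d_{\rm p}-1-k,\ 2\nu-1-2k)\quad(0\le k<\nu).
$$
The function $b$ is strictly decreasing, and $b\geq1$. The admissible lower-order terms for $Q$ will be the elements of
$$
\mathcal E=\sum_{k<\nu}\mathcal D_{b(k)}\partial_t^k.
$$

Let $F_{a,a'}$ be the class of scalar or matrix operators $\sum_kB_k\partial_t^k$ in which $B_k$ has weighted order $\min(a-k,a'-2k)$. By Leibniz' rule, the pairs of indices add under composition. In a commutator with a scalar operator, they add and then drop by $(1,1)$. We have $q\in F_{r,2r}$ and $\chi\in F_{2d_{\rm p},2d_{\rm p}}$. Consequently,
$$
Q=\partial_t^\nu+\sum_{k<\nu}Q_k\partial_t^k\quad\text{with }Q_k\in\mathcal D_{b(k)+1},\qquad[q,\chi]\in\mathcal E. \tag{6}
$$

Let $\mathcal M$ be the left $\mathcal D[\partial_t]$-module with generators $g_1,\dots,g_d$ and relations $\partial_tg+\mathcal Ag=0$. As a $\mathcal D$-module, it is free on the $g_i$. An identity in $\mathcal M$ holds for every solution of (3).

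**Lemma 6.** *In $\mathcal M$, we have $Qg=\sum_{k<\nu}C_k\partial_t^kg$, where $C_k$ has weighted order $b(k)$.*

*Proof.* Right division gives
$$
q=\tilde q\,(\partial_t+\mathcal A_{11})+R_{\rm h},\qquad\chi=\tilde\chi\,(\partial_t+\mathcal A_{22})+R_{\rm p}.
$$
Here $\tilde q\in F_{r-1,2r-2}$ and $\tilde\chi\in F_{2d_{\rm p}-2,2d_{\rm p}-2}$ have degrees $r-1$ and $d_{\rm p}-1$ in $\partial_t$, and the remainders contain no $\partial_t$.

The symbol of order $r$ of $R_{\rm h}$ is $\prod_j(i\mu_j-iA')$, which vanishes by (H.3). The symbol of order $2d_{\rm p}$ of $R_{\rm p}$ vanishes by the Cayley–Hamilton theorem. So the remainders have weighted orders $r-1$ and $2d_{\rm p}-1$. Writing $g=(g^{\rm h},g^{\rm p})$, we obtain
$$
\chi g^{\rm p}=Ug:=R_{\rm p}g^{\rm p}-\tilde\chi\mathcal A_{21}g^{\rm h},\qquad qg^{\rm h}=R_{\rm h}g^{\rm h}-Vg^{\rm p},
$$
with $U\in F_{2d_{\rm p}-1,2d_{\rm p}-1}$ and $V=\tilde q\mathcal A_{12}\in F_{r,2r-1}$. Therefore
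$$
Qg^{\rm p}=qUg,\qquad Qg^{\rm h}=[q,\chi]g^{\rm h}+\chi R_{\rm h}g^{\rm h}-VUg-[\chi,V]g^{\rm p}.
$$
Every operator on the right-hand sides lies in $F_{r+2d_{\rm p}-1,2\nu-1}$ and has degree less than $\nu$ in $\partial_t$. If $d_{\rm h}=0$, only the equation for $g^{\rm p}$ is present. ∎

### 3.2. Passing to the observed part

From now on, orders are understood in the usual sense.

**Proposition 7.** *There is a matrix $Z$ over $\mathcal D$ such that, for every solution $g$ of (3), the vector $z=Zg$ has the following properties, with operators that do not depend on $g$.*

- *(a) The components of $(\partial_t^j(Ng))_{j<k_0}$ are among those of $z$. Conversely, $z=B\,(\partial_t^j(Ng))_{j<k_0}$ for a matrix $B$ over $\mathcal D$.*
- *(b) $\partial_tz=Gz$ for a matrix $G$ over $\mathcal D$.*
- *(c) $Qz=Ez$ for a matrix $E$ with entries in $\mathcal E$.*
- *(d) Each component of $z$ is annihilated by a scalar analytic differential operator in $(t,x)$ whose principal symbol is a power of that of $Q$.*

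*Proof.* *Step 1: a filtration of the operators.* For $j\ge0$ and $0\le k\le j(\nu-1)$, set
$$
b_j(k)=\max\{b(k_1)+\dots+b(k_j):\ k_1+\dots+k_j=k\},\qquad\mathcal E_j=\sum_k\mathcal D_{b_j(k)}\partial_t^k.
$$
Thus $\mathcal E_0=\mathcal O$, $\mathcal E_1=\mathcal E$ and $\mathcal D_j\subset\mathcal E_j$. Each $b_j$ is strictly decreasing, so Leibniz' rule gives $\mathcal E_i\mathcal E_j\subset\mathcal E_{i+j}$. We claim that
$$
[Q,\mathcal E_j]\subset\mathcal E_{j+1}. \tag{7}
$$
Let $B\in\mathcal D_{b_j(l)}$. The commutator $[\partial_t^\nu,B\partial_t^l]$ lies in $\sum_{k<\nu}\mathcal D_{b_j(l)}\partial_t^{k+l}\subset\mathcal E_{j+1}$. By (6),
$$
[Q_k\partial_t^k,B\partial_t^l]\in\mathcal D_{b(k)+b_j(l)}\partial_t^{k+l}+\sum_{k'<k+l}\mathcal D_{b(k)+b_j(l)+1}\partial_t^{k'}.
$$
This set is contained in $\mathcal E_{j+1}$, because $b(k)+b_j(l)\le b_{j+1}(k+l)$ and $b_{j+1}$ is strictly decreasing.

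*Step 2: the graded ring $\mathcal R=\bigoplus_j\mathcal E_j$ is left Noetherian.* Filter each summand by the total order in $(t,x)$. The associated graded ring is commutative. Its $j$-th summand is spanned by the symbols $\sigma(t,x,\xi)\tau^k$, where $\sigma$ is a homogeneous polynomial in $\xi$ of degree at most $b_j(k)$.

By Section 2.1 and the definition of $b_j$, each such symbol is a sum of products of $j$ elements of the summand of index $1$. That summand is a finitely generated $\mathcal O$-module. By Hilbert's basis theorem, the associated graded ring is Noetherian. Induction on the order then shows that $\mathcal R$ is left Noetherian and that $\mathcal E_{j+1}=\mathcal E\mathcal E_j$.

*Step 3: a filtration of $\mathcal M$.* Set $\mathcal M_0=\sum_i\mathcal D_{s_i}g_i$ and $\mathcal M_j=\mathcal E_j\mathcal M_0$. These finitely generated $\mathcal O$-modules increase and exhaust $\mathcal M$. Since $b$ decreases, an induction on $k$ gives $\mathcal E\mathcal D_s=\sum_{k<\nu}\mathcal D_{b(k)+s}\partial_t^k$ for $s\ge0$.

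For $B\in\mathcal D_{s_i}$, write $QBg_i=BQg_i+[Q,B]g_i$. The first term lies in $\mathcal M_1$ by Lemma 6, and the second does by the computation of Step 1. Hence $Q\mathcal M_0\subset\mathcal M_1$. With (7), we get $Q\mathcal M_j\subset\mathcal M_{j+1}$ for all $j$.

*Step 4: the Artin–Rees argument.* Let $I$ be a $\mathcal D[\partial_t]$-submodule of $\mathcal M$, and set $I_j=I\cap\mathcal M_j$. Then $\bigoplus_jI_j$ is a graded submodule of the finitely generated $\mathcal R$-module $\bigoplus_j\mathcal M_j$. By Step 2, it is generated in bounded degree. Thus, for all large $j$ and all $l\geq0$,
$$
Q^lI_j\subset I_{j+l}=\mathcal E_lI_j. \tag{8}
$$

Take for $I$ the submodule generated by the components of $Ng$. By (4) and the choice of $k_0$, it is generated over $\mathcal D$ by the components of $\partial_t^i(Ng)$, $i<k_0$. Choose $j$ so large that (8) holds and that $I_j$ contains these components. Complete them into a finite family $z$ that generates $I_j$ over the Noetherian ring $\mathcal O$. Properties (a) and (b) follow, and (c) is (8) with $l=1$.

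*Step 5: scalar equations.* Let $y$ be a component of $z$. Apply (8) to $I=\mathcal D[\partial_t]y$, with $j$ so large that $y\in I_j$. The elements of $I_j$ are obtained from $y$ by operators of order at most some $c$. The elements of $\mathcal E_l$ have order at most $l(\operatorname{ord}Q-1)$. For $l>c$, we get $Q^ly=P'y$ with $\operatorname{ord}P'<l\operatorname{ord}Q$. This proves (d). ∎

## 4. Controllability in the range of the Kalman operator

Unless stated otherwise, $z=Zg$, where $g$ is a smooth solution of (3). Constants do not depend on $g$. We set $P=Q-E$ and, for a time interval $J$,
$$
|w|_s^2=\sum_{k<\nu}\|\partial_t^kw(t)\|_{s+b(k)}^2,\qquad|w|_{s,J}^2=\int_J|w|_s^2\,dt.
$$
Note that $\|Ew\|_s\le C|w|_s$.

### 4.1. Weighted estimates

**Lemma 8.** *Let $s\in\mathbb R$. There are $C,c,\beta_0>0$ such that*
$$
\gamma\,\big\|e^{\beta t}|w|_s\big\|_{L^2(0,T)}\le C\|e^{\beta t}Qw\|_{L^2(0,T;H^s)}
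$$
*holds for $w\in C^\infty([0,T]\times X)$ in each of the following cases.*

- *(A) $\beta\le-\beta_0$, $\gamma=|\beta|^{1/2}$, and $\partial_t^kw(0)=0$ for $k<\nu$.*
- *(B) $\gamma=R\ge\beta_0$, $R\le\beta\le cR^2$, $w$ vanishes near $t=0$ and $t=T$, and $w=\Pi_{>R}w$.*

*Proof.* Write $[v]_\sigma=\|e^{\beta t}v\|_{L^2(0,T;H^\sigma)}$ and $\mathsf N=\sum_{k<\nu}[\partial_t^kw]_{s+b(k)}$.

*Step 1: the two factors.* Let $v$ have zero Cauchy data at $t=0$ in case (A), and compact support in time in case (B). With $\beta_+=\max(\beta,0)$, we have
$$
|\beta|\sum_{k<r}[\partial_t^kv]_{\sigma+r-1-k}\le C[qv]_\sigma, \tag{9}
$$
$$
\sum_{l\le d_{\rm p}}[\partial_t^lv]_{\sigma+2d_{\rm p}-2l}\le C\big([\chi v]_\sigma+\beta_+^{d_{\rm p}}[v]_\sigma\big). \tag{10}
$$
Inequality (9) is the energy estimate for strictly hyperbolic operators [Hör, §23.2], used backwards in time in case (B). In case (A), inequality (10) is the classical parabolic estimate [AV64].

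In case (B), apply that classical estimate, with the fixed weight $e^{-\beta_0t}$, to $\tilde v=e^{\beta t}v$. Replacing $\partial_t$ by $\partial_t-\beta$ changes both sides by terms $\beta^j\|\partial_t^{l-j}\tilde v\|_{L^2H^{\sigma+2d_{\rm p}-2l}}$, with $1\le j\le l$. These terms are handled by Plancherel's theorem and the inequality
$$
\beta^j(|\tau|+\Lambda^2)^{d_{\rm p}-j}\le\varepsilon(|\tau|+\Lambda^2)^{d_{\rm p}}+C_\varepsilon\beta^{d_{\rm p}}.
$$
This proves (10). If $v=\Pi_{>R}v$ and $c$ is small, the last term of (10) can be absorbed.

*Step 2: time derivatives of order $k<r$.* Set
$$
\mathsf X_k=\sum_{l\le d_{\rm p}}[\partial_t^{k+l}w]_{s+r-1-k+2d_{\rm p}-2l}.
$$
Applying (10) to $\partial_t^kw$ and commuting $\chi$ with $\partial_t^k$, we get
$$
\mathsf X_k\le C[\partial_t^k\chi w]_{s+r-1-k}+C\sum_{k'<k}\mathsf X_{k'}.
$$
Inequality (9) for $v=\chi w$ and an induction on $k$ give $\gamma\mathsf X_k\le C[Qw]_s$. Since $b(k)=r+2d_{\rm p}-1-k$ for $k\le r$, this bounds the terms of $\mathsf N$ with $k<r$.

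*Step 3: the remaining derivatives.* We have $[\chi qw]_s\le[Qw]_s+C\mathsf N$ by (6). In case (B), the frequency condition on $w$ gives
$$
\beta^{d_{\rm p}}[qw]_s\le CcR^{2d_{\rm p}}\sum_{k\le r}[\partial_t^kw]_{s+r-k}\le CcR\,\mathsf N.
$$
Thus, for $v=qw$ and $\sigma=s$, the left-hand side of (10) is at most $C([Qw]_s+\mathsf N+c\gamma\mathsf N)$.

Let $\Pi=I$ in case (A) and $\Pi=\Pi_{>R}$ in case (B). For $l<d_{\rm p}$, that left-hand side controls $\gamma[\Pi\partial_t^lv]_{s+2d_{\rm p}-1-2l}$. This is immediate in case (B). In case (A), it follows by interpolation from $|\beta|[\partial_t^lv]_\sigma\le[\partial_t^{l+1}v]_\sigma$.

Now $b(r+l)=2d_{\rm p}-1-2l$, and
$$
\partial_t^{r+l}w=\Pi\partial_t^lv-\Pi\partial_t^l(q-\partial_t^r)w.
$$
The last term is bounded by $C\sum_{k<r}\mathsf X_k$ in the norm $[\,\cdot\,]_{s+b(r+l)}$. Altogether, $\gamma\mathsf N\le C([Qw]_s+\mathsf N+c\gamma\mathsf N)$. It remains to take $c$ small and $\beta_0$ large. ∎

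Case (A) gives a forward estimate for $z$ in terms of $z$ alone.

**Proposition 9.** *There is $p_1\geq 0$ such that, for all $s\in\mathbb R$ and $t_1\in[0,T)$,*
$$
|z|_{s,(t_1,T)}\le C\|z(t_1)\|_{s+p_1}.
$$

*Proof.* Let $y$ be the Taylor polynomial of $z$ in time at $t_1$, of degree $\nu-1$. By Proposition 7(b), $|y|_s+\|Py\|_s\le C\|z(t_1)\|_{s+p_1}$, with $p_1$ independent of $s$. The function $w=z-y$ satisfies $Qw=Ew-Py$. Apply Lemma 8(A) on $[t_1,T]$, and absorb $Ew$ by fixing $|\beta|$ large. ∎

Case (B) extends to nonlinear weights.

**Lemma 10.** *Let $s\in\mathbb R$ and $C_1\ge1$. There are $C,C_2$ with the following property. Let $0<h\le1$ and $R\ge C_2h^{-2}$, and let $\kappa$ satisfy $1\le\kappa'\le C_1/h$ and $|\kappa''|\le C_1/h^2$. Then, for $w$ as in case (B),*
$$
R\,\big\|e^{R\kappa(t)}|w|_s\big\|_{L^2(0,T)}\le C\|e^{R\kappa(t)}Qw\|_{L^2(0,T;H^s)}.
$$

*Proof.* We first estimate commutators with time cutoffs. Let $\eta(t)$ satisfy $|\eta^{(j)}|\le C\ell^{-j}$ for $j\le\nu$, where $\ell^{-1}\le R$. Set $Q_\nu=1$. For $1\le j\le k\le\nu$, the order of $Q_k$ is at most $b(k-j)+1-j$. Since $w=\Pi_{>R}w$,
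$$
\|[Q,\eta]w\|_s\le C\sum_{j=1}^{\nu}\ell^{-j}R^{1-j}|w|_s\le C\ell^{-1}|w|_s. \tag{11}
$$

Take a partition of unity $(\eta_i)$ in time, with bounded overlap, at the scale $\ell=hR^{-1/2}$. On the support of $\eta_i$, the function $R\kappa$ differs by $O(1)$ from an affine function whose slope lies in $[R,C_1R/h]\subset[R,cR^2]$. Apply Lemma 8(B) to each $\eta_iw$ and sum the squares. The commutators (11) are absorbed for large $C_2$, because $\ell^{-1}\le C_2^{-1/2}R$. ∎

### 4.2. A backward estimate

We show that, once $z$ is observed on a nonempty open set, its past is controlled by its future. The geometry of the rays plays no role here. The first lemma expresses that the high parabolic frequencies are dissipated, whereas the high hyperbolic frequencies can be read at a later time.

**Lemma 11.** *Let $s\in\mathbb R$. There are $C,c>0$ and $\delta\in(0,1)$ with the following property. Assume that $0\le t_1<t_1+h<t_2<t_3\le T$, that $t_3-t_1\le\delta$ and that $h\le t_3-t_2$. Then, for every $R\ge0$,*
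$$
|\Pi_{>R}z|_{s,(t_1+h,t_2)}\le e^{C/h^2}e^{-cR}|z|_{s,(t_1,t_2)}+Ce^R|z|_{s,(t_2,t_3)}.
$$

*Proof.* *Step 1: a frequency weight.* Let $\rho_0\le1$ be such that (1) holds for all the coefficients of $P$, seen as a polynomial in $\partial_t$. For $0<\rho\le\rho_0/2$, set
$$
\phi(j)=\rho\min(R,(j-R)_+),\qquad v=(e^{\phi(\Lambda)}-1)z.
$$
Then $v=\Pi_{>R}v$.

Let $B\in\mathcal D_{b(k)+1}$ be an entry of the coefficient of $\partial_t^k$ in $P$, with $k<\nu$. The operator $\Pi_j[e^{\phi(\Lambda)},B]\Pi_l$ vanishes if $\min(j,l)\ge2R$. Otherwise, since $\phi$ is $\rho$-Lipschitz, (1) bounds its norm by
$$
C\rho|j-l|\,e^{-\rho_0|j-l|/2}\,R\,l^{b(k)}e^{\phi(l)}.
$$
Schur's lemma gives $\|[e^{\phi(\Lambda)},B]y\|_s\le C\rho R\|e^{\phi(\Lambda)}y\|_{s+b(k)}$. Since $Pz=0$, we deduce
$$
\|Qv\|_s\le C(1+\rho R)|v|_s+C\rho R|z|_s, \tag{12}
$$
with $C$ independent of $\rho$ and $R$.

*Step 2: a time weight.* Fix a smooth nonincreasing function $\psi$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Set
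$$
\kappa(t)=t-t_2-\psi\big((t-t_1)/h\big),
$$
and let $J_1=(t_1,t_1+h/2)$, $J_0=(t_1+h/2,t_2)$ and $J_2=(t_2,t_3)$. Choose $\eta\in C_c^\infty(t_1,t_3)$ equal to $1$ on $J_0$, with $|\eta^{(j)}|\le C_jh^{-j}$.

For $R\ge C_2h^{-2}$, apply Lemma 10 to $\eta v$, and use (11) and (12). After division by $R$, we get
$$
\big\|e^{R\kappa}|v|_s\big\|_{L^2(J_0)}\le C(\rho+R^{-1})\big\|e^{R\kappa}|v|_s\big\|_{L^2(J_0)}+C\big\|e^{R\kappa}|z|_s\big\|_{L^2(t_1,t_3)}+C\big\|e^{R\kappa}|v|_s\big\|_{L^2(J_1\cup J_2)}.
$$
The constant does not depend on $h$, $\rho$ or $R$. We fix $\rho$ small and increase $C_2$, so as to absorb the first term on the right.

*Step 3: conclusion.* We have $\kappa\le-1$ on $J_1$, $\kappa\le0$ on $J_0$, $\kappa\le\delta$ on $J_2$, and $\kappa\ge-\delta$ on $(t_1+h,t_2)$. Moreover,
$$
(e^{\rho R}-1)|\Pi_{>2R}z|_s\le|v|_s\le e^{\rho R}|z|_s.
$$
Therefore
$$
e^{-\delta R}(e^{\rho R}-1)|\Pi_{>2R}z|_{s,(t_1+h,t_2)}\le C|z|_{s,(t_1,t_2)}+Ce^{(\rho+\delta)R}|z|_{s,(t_2,t_3)}.
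$$
Take $\delta=\rho/2$ and $c=\rho/4$, and rename $2R$ as $R$. This gives the lemma for $R\ge2C_2h^{-2}$. For smaller $R$, the factor $e^{C/h^2}$ makes it trivial. ∎

**Lemma 12.** *Let $\sigma\in\mathbb R$ and $c>0$, and let $\zeta\in C^\infty(X)$ be equal to $1$ on a nonempty open set. There are $C$ and $\theta\in(0,1)$ such that the following holds for every Hilbert space $\mathfrak H$. If $0<\varepsilon\le1$ and $Y\in H^\sigma(X;\mathfrak H)$ satisfy*
$$
\|\zeta Y\|_\sigma\le\varepsilon,\qquad\|\Pi_{>R}Y\|_\sigma\le e^{-cR}+\varepsilon e^R\quad\text{for all }R\ge0,
$$
*then $\|Y\|_\sigma\le C\varepsilon^\theta$.*

*Proof.* Define $R_*$ by $e^{-(1+c)R_*}=\varepsilon$, and set $\varepsilon_1=\varepsilon^{c/(1+c)}$. For $R\le R_*$, we have $\|\Pi_{>R}Y\|_\sigma\le2e^{-cR}$. Hence $Y_1=Y-\Pi_{>R_*}Y$ satisfies
$$
\|Y-Y_1\|_\sigma\le2\varepsilon_1,\qquad\|\zeta Y_1\|_\sigma\le C\varepsilon_1,\qquad\|e^{c\Lambda/2}Y_1\|_{0}\le C.
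$$
Interpolation with a high Sobolev norm gives $\|\zeta Y_1\|_{L^\infty}\le C\varepsilon_1^{1/2}$. Apply Lemma 5 to the scalar products of $Y_1$ with the unit vectors of $\mathfrak H$. This bounds $\|Y_1\|_{L^\infty(X;\mathfrak H)}$ by a constant times a positive power of $\varepsilon$. One more interpolation gives the same kind of bound for $\|Y_1\|_\sigma$. ∎

**Proposition 13.** *Let $s\in\mathbb R$, let $\delta$ be as in Lemma 11 and $\zeta$ as in Lemma 12. If $0\le t_1<t_1'<t_2<t_3\le T$ and $t_3-t_1\le\delta$, then*
$$
|z|_{s,(t_1',t_2)}\le C\big(|\zeta z|_{s,(t_1,t_2)}+|z|_{s,(t_2,t_3)}\big).
$$

*Proof.* Let $\mathsf B>0$ be any upper bound for the bracket, and set $F(t)=1+|z|_{s,(t,t_2)}/\mathsf B$. Let $t_1\le t<t+h\le t_1'$, with $h\le t_3-t_2$. With the constant $C\geq1$ of Lemma 11, set $\mathsf A=Ce^{C/h^2}F(t)\mathsf B$.

For each $k<\nu$, Lemma 11 allows us to apply Lemma 12 with
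$$
Y=\partial_t^kz/\mathsf A,\qquad\sigma=s+b(k),\qquad\mathfrak H=L^2(t+h,t_2),\qquad\varepsilon=C\mathsf B/\mathsf A.
$$
We obtain $|z|_{s,(t+h,t_2)}\le C'\mathsf A^{1-\theta}\mathsf B^\theta$, and thus
$$
\log F(t+h)\le C''h^{-2}+(1-\theta)\log F(t).
$$

Choose $a\in(0,1)$ with $a^2>1-\theta$. Set $h_j=h_0a^j$, where $h_0\le t_3-t_2$ and $\sum_jh_j\le t_1'-t_1$. Iterating backwards from $t_1'$ with the steps $h_j$, and using that $F$ is nonincreasing, we get
$$
\log F(t_1')\le C''\sum_{j<n}(1-\theta)^jh_j^{-2}+(1-\theta)^n\log F(t_1).
$$
As $n\to\infty$, the series converges and the last term tends to $0$. So $F(t_1')$ is bounded independently of $z$ and $\mathsf B$. ∎

### 4.3. Propagation along the rays

**Proposition 14.** *Assume (G.1), and let $z$ be a distribution on $(0,T)\times X$.*

1. *If $Pz=0$ and $z\in H^\sigma_{\rm loc}(\Omega)$, then $z\in H^\sigma_{\rm loc}((0,T)\times X)$.*
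2. *Assume also (G.2). If $z$ solves the equations of Proposition 7(d) and vanishes on $\Omega$, then $z=0$.*

*Proof.* *Step 1: Sobolev regularity where $\xi\ne0$.* The operator $P$ has order $r+2d_{\rm p}$. Its principal symbol is the scalar
$$
i^r\det D(t,x,\xi)\prod_j(\tau+\mu_j(t,x,\xi)). \tag{13}
$$
For $\xi\ne0$, this symbol is elliptic outside the disjoint hypersurfaces $\Sigma_j=\{\tau+\mu_j=0\}$. Near $\Sigma_j$, it is an elliptic multiple of the real symbol $\tau+\mu_j$.

By Hörmander's theorem, microlocal $H^\sigma$ regularity propagates along the bicharacteristics of $\tau+\mu_j$ [Hör, Theorem 26.1.4]. The same proof applies to systems with scalar principal symbol. These bicharacteristics project onto the rays, which meet $\Omega$. Hence $z$ is microlocally $H^\sigma$ wherever $\xi\ne0$.

*Step 2: regularity near $\xi=0$.* Work in a chart, in the region $|\xi|\le\varepsilon|\tau|$, $|\tau|\ge1$. Set $\varrho=(|\tau|+|\xi|^2)^{1/2}$. We have
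$$
|\tau|^k|\xi|^l\le(\varrho^2/|\tau|)^{k+l}(|\tau|/\varrho)^{2k+l},
$$
and both ratios are bounded below. So the full symbol of a scalar element of $F_{a,a'}$ is $O(\varrho^{2a-a'}|\tau|^{a'-a})$, and each derivative in $(\tau,\xi)$ gains a factor $\varrho^{-1}$. The full symbol $\mathsf p$ of $P$ therefore satisfies
$$
\mathsf p=i^r\prod_j(\tau+\mu_j)\det(i\tau+D)\,I+O(|\tau|^r\varrho^{2d_{\rm p}-1}).
$$
For small $\varepsilon$, (H.2) shows that the main term has modulus at least $c|\tau|^r\varrho^{2d_{\rm p}}$. For large $|\tau|$, it follows that $\mathsf p^{-1}$ is bounded and that
$$
|\mathsf p^{-1}\partial_{\tau,\xi}^\alpha\partial_{t,x}^{\alpha'}\mathsf p|\le C|\tau|^{-|\alpha|/2}.
$$
These are the conditions under which $P$ has a microlocal parametrix of type $(1/2,0)$ [Hör, §22.1]. Thus $z$ is microlocally smooth near $\xi=0$. This proves the first assertion.

*Step 3: analytic singularities.* For the second assertion, let $y$ be a component of $z$. It solves a scalar analytic equation whose principal symbol is a power of (13). By [Hör, Theorem 8.6.1], $WF_A(y)\cap\{\xi\ne0\}\subset\bigcup_j\Sigma_j$.

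We use the theorem of Bony and Schapira [BS76]. If the principal symbol of an analytic operator vanishes exactly to a fixed order on a regular involutive characteristic manifold, then the analytic wave front set of a solution is, on that manifold, a union of bicharacteristic leaves. Each $\Sigma_j$ is regular because $\dot t=1$ along its bicharacteristics. Since $y=0$ on $\Omega$, condition (G.1) gives
$$
WF_A(y)\subset\{\xi=0\}. \tag{14}
$$

*Step 4: unique continuation.* Fix $t_0\in(0,T)$. The set $U=\{x:(t_0,x)\notin\operatorname{supp}y\}$ is open, and it is nonempty by (G.2). Suppose that it has a boundary point $x_1$. In a chart, take $x_0\in U$ close to $x_1$, and $\varepsilon>0$ such that $[t_0-\varepsilon,t_0+\varepsilon]\times\{x_0\}$ lies in $(0,T)\times X$ and avoids the support of $y$.

Take the smallest $a>0$ for which the ellipsoid
$$
\varepsilon^{-2}(t-t_0)^2+a^{-2}|x-x_0|^2\le1
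$$
meets the support. At a contact point we have $x\ne x_0$, so the conormal has $\xi\ne0$. By the microlocal Holmgren theorem [Hör, Theorem 8.5.6], this conormal belongs to $WF_A(y)$, which contradicts (14). Since $X$ is connected, $U=X$. ∎

### 4.4. Observability and proof of Theorem 1

**Proposition 15.** *Assume (G.1)–(G.2). For every $k\in\mathbb N$, there is $p$ with the following property. For every $t_1\in(0,T)$, there are a real function $\zeta\in C^\infty_c(\Omega)$ and a constant $C$ such that*
$$
\sup_{t_1\le t\le T}\|z(t)\|_{-p}\le C\|\zeta Ng\|_{H^{-k}(\mathbb R\times X)}.
$$

*Proof.* *Step 1: choice of the exponents.* By Proposition 7(a), $z$ is obtained from $Ng$ by a differential operator in $(t,x)$. Let $k'$ be the sum of $k$ and of its order. Let $o\ge0$ bound the order of $G$, and set $p'=k'+(k'+\nu+1)o$.

Let $\zeta_1,\zeta_2\in C_c^\infty((0,T)\times X)$, with $\zeta_2=1$ near the support of $\zeta_1$. By Proposition 7(b), $\partial_t^j(\zeta_1z)$ is obtained from $\zeta_2z$ by a differential operator in $x$ alone, of order at most $jo$. Use this for $j\le k'+\nu+1$, together with the inclusion $H^{-k'}(\mathbb R\times X)\subset H^{-k'}(\mathbb R;H^{-k'})$. We get a bound for $\zeta_1z$ in $H^{\nu+1}(\mathbb R;H^{-p'})$, and hence
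$$
\|\zeta_1z\|_{C^\nu([0,T];H^{-p'})}\le C\|\zeta_2z\|_{H^{-k'}(\mathbb R\times X)}. \tag{15}
$$

Set $s=-p'-1-p_1-b(0)$ and $p=o-s$. By Proposition 7(b), $\sup_{[t_1,T]}\|z\|_{-p}\le C|z|_{s,(t_1,T)}$. It therefore suffices to bound $|z|_{s,(t_1,T)}$ by $C\|\zeta Ng\|_{H^{-k}}$.

Suppose that no pair $(\zeta,C)$ achieves this. Using cutoffs equal to $1$ on compact sets that exhaust $\Omega$, we find smooth solutions $g_n$ such that $z_n=Zg_n$ satisfies
$$
|z_n|_{s,(t_1,T)}=1,\qquad z_n\to0\quad\text{in }H^{-k'}_{\rm loc}(\Omega). \tag{16}
$$

*Step 2: bounds at earlier times.* Let $a_*$ be the infimum of the $a\in(0,t_1]$ for which $|z_n|_{s,(a,T)}$ is bounded. Suppose that $a_*>0$. By (G.2), there are a small $\varepsilon>0$ and a function $\zeta_0$ as in Lemma 12 such that $[a_*-\varepsilon,a_*+\varepsilon]\times\operatorname{supp}\zeta_0\subset\Omega$. By (15) and (16), $|\zeta_0z_n|_{s,(a_*-\varepsilon,a_*+\varepsilon)}\to0$.

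Apply Proposition 13 with the four times $a_*-\varepsilon$, $a_*-\varepsilon/2$, $a_*+\varepsilon$ and $a_*+2\varepsilon$. It shows that $|z_n|_{s,(a_*-\varepsilon/2,T)}$ is bounded, a contradiction. Thus $a_*=0$, and $(z_n)$ is bounded in $L^2_{\rm loc}((0,T);H^s)$.

*Step 3: compactness.* Consider the Fréchet space of the solutions of $Pz=0$ in $L^2_{\rm loc}((0,T);H^s)$ whose restriction to $\Omega$ lies in $H^{-k'}_{\rm loc}(\Omega)$. By Proposition 14, it is contained in $H^{-k'}_{\rm loc}((0,T)\times X)$. The inclusion is continuous by the closed graph theorem.

So $(z_n)$ is bounded in $H^{-k'}_{\rm loc}((0,T)\times X)$. By (15) and the Arzelà–Ascoli theorem, a subsequence converges in $H^{-p'-1}$, locally uniformly in $t\in(0,T)$.

*Step 4: conclusion.* The limit vanishes on $\Omega$ and solves the equations of Proposition 7(d). It is zero by Proposition 14. In particular, $\|z_n(t_1)\|_{s+p_1}\to0$ along the subsequence. Proposition 9 then contradicts (16). ∎

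*Proof of Theorem 1.* By (4) and Proposition 7(a), $\mathcal K(T-t)^*g(t)$ is, up to signs, a subvector of $z(t)$. Conversely, $z(t)$ is obtained from it by a differential operator in $x$.

For the first assertion, (5) and Proposition 9 give, for smooth $g_T$,
$$
|\langle f(T),g_T\rangle|\le C\|u\|_{L^2H^s}\|z(0)\|_{-s+p_1}\le C\|u\|_{L^2H^s}\|\mathcal K(T)^*g_T\|_{-s+p_0},
$$
with $p_0$ independent of $s$. By the Hahn–Banach theorem, there is $\phi\in H^{s-p_0}$ such that $\langle f(T),g_T\rangle=\langle\phi,\mathcal K(T)^*g_T\rangle$ for all smooth $g_T$. This means that $f(T)=\mathcal K(T)\phi$.

For the second assertion, let $\phi\in H^p$, and apply Proposition 15 with $0<t_1<T-t_0$. We get
$$
|\langle S(T,t_0)\mathcal K(t_0)\phi,g_T\rangle|=|\langle\phi,\mathcal K(t_0)^*g(T-t_0)\rangle|\le C\|\phi\|_p\|\zeta Ng\|_{H^{-k}}.
$$
Hence there is $v\in H^k(\mathbb R\times X)$ such that the pairing on the left equals $\langle v,\zeta Ng\rangle$ for all smooth $g_T$. By (5), the control $u(t)=(\zeta v)(T-t)$ steers $0$ to $S(T,t_0)\mathcal K(t_0)\phi$. When $t_0=0$, the control $-u$ steers $\mathcal K(0)\phi$ to $0$.

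For the third assertion, (5) shows that the orthogonality condition is equivalent to $Ng=0$ on $\Omega$. In that case $z=0$ on $\Omega$, hence everywhere by Proposition 14. Continuity at $t=0$ gives $\mathcal K(T)^*g_T=0$. Conversely, if $\mathcal K(T)^*g_T=0$, then $z(0)=0$. Proposition 9 extends to this solution by density when $s$ is negative enough, so $Ng=0$. ∎

## 5. Necessity of the geometric condition and minimal time

We return to the notation of the introduction. For constant coefficients on the circle, the lack of controllability in small time is proved in [KL23] with WKB solutions. We use instead the classical decoupling procedure for systems (see [Tay81]).

**Proposition 16.** *Assume that the coefficients are time-independent and that some ray does not meet $\Omega$. Then, for every $p$, some $f_0\in H^p$ cannot be steered to $0$ by any $L^2$ control with compact support in $\Omega$.*

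*Proof.* After conjugation by $\operatorname{diag}((1-\Delta)^{s_i/2})$, we may assume that the weights vanish, the operators being now pseudodifferential. Let $\mu$ be the eigenvalue associated with the ray, $\pi$ its eigenprojection, and $(x(t),\xi(t))$ the Hamiltonian curve.

*Step 1: decoupling.* We construct classical pseudodifferential operators $W=(W^{\rm h},W^{\rm p})$ and $B$ such that
$$
(R^{\rm h},R^{\rm p}):=(i\operatorname{Op}(\mu)+B)W-W\mathcal L
$$
is smoothing. Here $B$ has order $0$, $W^{\rm p}$ has order $-1$, and $W^{\rm h}$ has principal symbol $\pi$.

Start from $W=(\operatorname{Op}(\pi),0)$ and $B=0$. The remainders then have orders $(-l,1-l)$ with $l=0$. Suppose that they have these orders for some $l\ge0$. Add to $W^{\rm p}$ an operator with symbol $\sigma(R^{\rm p})D^{-1}$, of order $-1-l$. Both remainders now have order $-l$.

Let $\varrho$ be the new symbol of order $-l$ of $R^{\rm h}$. By (H.3), the equation $iw(\mu-A')=-\varrho(I-\pi)$ has a solution $w$ of order $-1-l$. Add $\operatorname{Op}(w)$ to $W^{\rm h}$ and $-\operatorname{Op}(\varrho\pi)$ to $B$. The orders of the remainders become $(-l-1,-l)$. Asymptotic summation completes the construction.

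*Step 2: conclusion.* Suppose that $u$ steers $f_0$ to $0$. Then $y=Wf$ satisfies
$$
(\partial_t+i\operatorname{Op}(\mu)+B)y-WMu\in C([0,T];C^\infty),\qquad y(T)=0.
$$
The ray stays at a positive distance from the support of $u$. By Duhamel's formula and Egorov's theorem, $(x(0),\xi(0))\notin WF(Wf_0)$. Since $\pi\ne0$, this fails for some $f_0=(f_0^{\rm h},0)\in H^p$. ∎

*Proof of Theorem 2.* Let $T>\max(T^*(\omega),T_{\mathcal K})$ and $k\in\mathbb N$. Conditions (G.1)–(G.2) hold; let $p$ be given by the second assertion of Theorem 1. There are $t_0<T$ and $p'$ such that $e^{-t_0\mathcal L}H^{p'}\subset\mathcal KH^p$. For $f_0\in H^{p'}$, the state $-e^{-T\mathcal L}f_0$ belongs to $e^{-(T-t_0)\mathcal L}\mathcal KH^p$. It is therefore reached from $0$ with a control in $H^k_c(\Omega)$, and this control steers $f_0$ to $0$.

Conversely, assume null-controllability for regular data in time $T$. Proposition 16 gives $T\ge T^*(\omega)$. By the first assertion of Theorem 1, for every $k$ there is $p$ such that $e^{-T\mathcal L}H^p\subset\mathcal KH^{k-p_0}$. Hence $T\ge T_{\mathcal K}$. ∎

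## 6. Systems on the circle and examples

### 6.1. Proof of Theorem 3

**Lemma 17.** *Let $\mathcal K$ be a matrix of analytic differential operators on $\mathbb T$, with $d$ rows. If $\mathcal K^*$ is injective on $C^\infty$, then $\mathcal KC^\infty$ is closed and has finite codimension in $C^\infty(\mathbb T)^d$.*

*Proof.* The analytic differential operators on $\mathbb T$ form a Noetherian domain, which has a skew field of fractions. Suppose that $\mathcal K$ has rank less than $d$ over this field. Clearing denominators, we find a nonzero row $Y$ of differential operators with $Y\mathcal K=0$. Then $\mathcal K^*Y^*=0$, which contradicts injectivity. So $\mathcal K$ has a right inverse over the field. Clearing denominators again, we get $\mathcal KB=P_0I_d$, where $B$ is a differential matrix and $P_0\ne0$ is a scalar differential operator.

The leading coefficient of $P_0$ has finitely many zeros, all of finite order. By Malgrange's theorem [Mal74, §1 and §7], $P_0$ has a finite-dimensional cokernel on the germs of smooth functions at each of these points. If there is no zero, we mark an arbitrary point instead.

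Under finitely many linear conditions on $f$, we can thus solve $P_0\phi=f$ near these points. After cutting off the local solutions, the error is compactly supported in the complementary intervals. On each interval $P_0$ is nonsingular, and finitely many further conditions yield a compactly supported solution.

Hence $P_0C^\infty$, and with it $\mathcal KC^\infty$, has finite codimension. A continuous linear map between Fréchet spaces whose range has finite codimension has closed range. ∎

*Proof of Theorem 3.* *Step 1: (a) implies (b) and (d).* By Lemma 17, the space of distributions
$$
\ker\mathcal K^*=\bigcap_{j\geq0}\ker M^*(\mathcal L^*)^j
$$
is finite-dimensional. It is stable under $\mathcal L^*$. If it were nonzero, it would contain an eigenvector of $\mathcal L^*$. Since $A'$ and $D$ are invertible, $\mathcal L^*$ is elliptic in the sense of Douglis and Nirenberg. This eigenvector would then be smooth, contrary to (a).

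So the kernel is zero, and (d) follows from the third assertion of Theorem 1. Moreover, $\mathcal KC^\infty$ is closed and dense, hence equal to $C^\infty$. By (2), $T_{\mathcal K}=0$, and Theorem 2 gives (b).

*Step 2: the other implications.* Clearly (b) implies (c). The third assertion of Theorem 1 shows that (d) implies (a).

Assume (c), and let $g$ be smooth with $\mathcal K^*g=0$. By the first assertion of Theorem 1, $g$ is orthogonal to $e^{-T\mathcal L}C^\infty$. Thus $e^{-T\mathcal A}g=0$, where $\mathcal A=\mathcal L^*$.

We conclude with the backward uniqueness theorem of [LRT01]. It states that a $C_0$-semigroup is injective if the resolvent of its generator is bounded at infinity on two rays $\arg\lambda=\pm\vartheta$, with $\pi/2<\vartheta<\pi$. Take $\vartheta$ close to $\pi/2$, and use the spaces $\mathcal H^s$ associated with the weights of $\mathcal A$. For large $\lambda$ on these rays:

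- $(\lambda+\mathcal A_{22})^{-1}$ is uniformly bounded from $\mathcal H^{-1}$ to $\mathcal H^1$, by (H.2) and ellipticity with parameter;
- $(\lambda+\mathcal A_{11})^{-1}=O(|\lambda|^{-1})$ on $\mathcal H^0$, because $\mathcal A_{11}$ generates a group.

The operator $\mathcal A_{12}(\lambda+\mathcal A_{22})^{-1}\mathcal A_{21}$ is then uniformly bounded on $\mathcal H^0$, so the Schur complement is invertible by a Neumann series. Thus $(\lambda+\mathcal A)^{-1}$ is bounded at infinity on the two rays, and $g=0$. ∎

### 6.2. Two examples

*Small divisors in dimension two.* On $\mathbb T^2$, with $\alpha$ irrational, consider
$$
\partial_tf_1-\Delta f_1=u,\qquad\partial_tf_2-\Delta f_2+P_\alpha f_1=0,\qquad P_\alpha=\partial_1-\alpha\partial_2-i/2.
$$
We may take $k_0=2$, so that $\mathcal K(\phi_1,\phi_2)=(\phi_1-\Delta\phi_2,\,P_\alpha\phi_2)$. The operator $\mathcal K^*$ is injective, so the system is approximately controllable from every $\omega$ in every time. Fourier series give
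$$
T_{\mathcal K}=\limsup_{n\in\mathbb Z^2,\ |n|\to\infty}\frac{-\log|n_1-\alpha n_2-1/2|}{|n|^2}.
$$
This time is $0$ for almost every $\alpha$, by the Borel–Cantelli lemma. It is $+\infty$ on a residual set of $\alpha$, by Baire's theorem. So, in higher dimension, the range of $\mathcal K$ cannot be replaced by its closure.

*Compressible fluids controlled by a force.* Linearize the barotropic Navier–Stokes equations on $\mathbb T^n$, with positive definite viscosity, around an analytic flow $(\bar\rho,\bar v)$ with $\bar\rho>0$. The density perturbation solves
$$
\partial_t\rho+\operatorname{div}(\rho\bar v+\bar\rho v)=0,
$$
and the control acts only on the parabolic equation for $v$. Hypotheses (H.1)–(H.3) hold with $A'=\bar v\cdot\xi$, so the rays are the particle paths.

The first two blocks of $\mathcal K(0)$ map $(\phi_0,\phi_1)$ to $(\operatorname{div}(\bar\rho\phi_1),\ \phi_0+\mathcal L_{22}\phi_1)$. If $\int\rho_0=0$, the choice $\phi_1=\bar\rho^{-1}\nabla\Delta^{-1}\rho_0$ and $\phi_0=v_0-\mathcal L_{22}\phi_1$ gives a preimage of $(\rho_0,v_0)$. By Theorem 1, every sufficiently regular perturbation of zero mass can be steered to zero, provided that $\Omega$ meets every particle path and satisfies (G.2).
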